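# A Short Proof of Rank-One Optimality for Linear Fusion Via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the design of a linear fusion rule for a distributed detector with Gaussian sensor statistics. Quan, Ma, Cui, and Sayed associated two semidefinite programs with this problem and showed how to turn an optimal solution of either one into an optimal solution of rank one. Their proof uses an iterative matrix decomposition, a linear program, and strong duality. We obtain the same result from one sign change along a line segment and one matrix subtraction. There is no rank reduction, eigenvalue argument, extreme point, or dual problem. The covariance matrices may be singular, and Slater's condition is not required. The only hypothesis is that the optimum is attained, which the original proof also uses and which cannot be dropped. When both covariance matrices are nonsingular and the false-alarm level differs from 1/2, we also recover a rank-one solution in closed form from any optimal matrix.**

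***Index Terms*—Distributed detection, linear fusion, rank-one solution, semidefinite relaxation.**

## I. Introduction

A fusion center that thresholds a weighted sum of sensor statistics is cheap to run, and its error probabilities are explicit when the statistics are Gaussian. Choosing the weights, however, is a nonconvex problem. It was treated by bisection in [2] and by semidefinite programming (SDP) in [1]. The main result of [1] is that its two SDP relaxations have rank-one optimal solutions [1, Th. 1], which can be extracted from any optimal matrix [1, Th. 2].

Several proofs of the existence statement are available. The one in [1] applies the decomposition of Sturm and Zhang [3], which is built by induction on the rank, and then selects a vertex of a linear program. Extraction is proved separately through the Karush–Kuhn–Tucker conditions. The shortest earlier proof known to us is the rank reduction behind the bounds of Barvinok [4] and Pataki [5]; see also [6]. It combines a dimension count, an eigenvalue step, and an induction on the rank or a choice of extreme point. One can also adapt the proof of the S-lemma in [7], which diagonalizes a constraint matrix and averages over random signs. Closest to the present work, Argue, Kılınç-Karzan, and Wang [8, Sec. 2] perturb a matrix by the outer product of a vector in its range. They do so on an extreme ray of a cone, and reach exactness of the relaxation by representing the cone through its extreme rays.

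In this correspondence, we observe that the optimal matrix need not be reduced, diagonalized, or split into feasible pieces. It is enough to find one suitable vector, because subtracting its outer product from a multiple of the optimal matrix proves that the vector is optimal. Both ingredients are known. The sign change that produces the vector is the elementary step inside [3]. The subtraction is the perturbation used in [8], and it expresses the standard fact that an optimal set is a face of the feasible set. Our contribution is to apply each of them once, directly at the optimum. This proves both theorems of [1] in the few lines of Appendix A, without appeal to any cited result.

*Notation:* $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathrm{tr}(\cdot)$ is the trace. We write $\mathbf A\succeq\mathbf B$ ($\mathbf A\succ\mathbf B$) when $\mathbf A-\mathbf B$ is positive semidefinite (definite). The operator $\mathrm{diag}(\cdot)$ forms a block diagonal matrix, and $Q(\cdot)$ is the standard Gaussian tail probability.

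## II. System Model

We use the model of [1]. Under hypothesis $\mathcal H_i$, $i=0,1$, the statistics of $N$ sensors form a vector $\mathbf u\sim\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$, where $\boldsymbol\Sigma_i\succeq\mathbf 0$. The fusion center declares $\mathcal H_1$ when $\mathbf w^T\mathbf u$ exceeds a threshold, chosen so that the false-alarm probability is $\varepsilon\in(0,1)$.

Let $\mathbf d=\boldsymbol\mu_1-\boldsymbol\mu_0$ and $q=Q^{-1}(\varepsilon)$. When $\mathbf w^T\mathbf u$ has positive variance under both hypotheses, the detection probability is $P_d=Q(f(\mathbf w))$, where

$$f(\mathbf w)=\frac{q\sqrt{\mathbf w^T\boldsymbol\Sigma_0\mathbf w}-\mathbf d^T\mathbf w}{\sqrt{\mathbf w^T\boldsymbol\Sigma_1\mathbf w}}.\tag{1}$$

The design problem is to minimize $f$.

## III. Semidefinite Programming Formulation

This section recalls the two programs of [1]. Define

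$$\mathbf F=\mathrm{diag}(\mathbf 0^{N\times N},1),\qquad \mathbf H=\mathrm{diag}(\boldsymbol\Sigma_1,0),\qquad \mathbf B=\mathrm{diag}(q^2\boldsymbol\Sigma_0,0)$$

and

$$\mathbf G_k=\mathbf a_k\mathbf a_k^T-\mathbf B,\qquad \mathbf a_1=\begin{bmatrix}\mathbf d\\1\end{bmatrix},\quad \mathbf a_2=\begin{bmatrix}-\mathbf d\\1\end{bmatrix}.\tag{2}$$

Let $\mathbf x=[\mathbf z^T\ \alpha]^T$ satisfy $\mathbf x^T\mathbf H\mathbf x=1$. For either $k$, the two roots $\alpha$ of $\mathbf x^T\mathbf G_k\mathbf x=0$ have squares $f(\mathbf z)^2$ and $f(-\mathbf z)^2$. Optimizing $\mathbf x^T\mathbf F\mathbf x=\alpha^2$ under these two constraints therefore optimizes $f^2$. The relaxations replace $\mathbf x\mathbf x^T$ by a matrix $\mathbf X\succeq\mathbf 0$.

### A. $P_d\le 1/2$

When $f$ is nonnegative everywhere, minimizing $f$ amounts to minimizing $f^2$. The relaxation is [1, eq. (21)]:

$$\min_{\mathbf X\succeq\mathbf 0}\ \mathrm{tr}(\mathbf F\mathbf X)\quad\text{s.t.}\quad \mathrm{tr}(\mathbf G_1\mathbf X)=0,\quad \mathrm{tr}(\mathbf H\mathbf X)=1.\tag{3}$$

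### B. $P_d>1/2$

When $f$ takes negative values, the program considered is [1, eq. (25)]:

$$\max_{\mathbf X\succeq\mathbf 0}\ \mathrm{tr}(\mathbf F\mathbf X)\quad\text{s.t.}\quad \mathrm{tr}(\mathbf G_2\mathbf X)=0,\quad \mathrm{tr}(\mathbf H\mathbf X)=1.\tag{4}$$

The rank-one theorems below apply to (4) for every $\varepsilon$, but its use in [1] for choosing weights needs a qualification. Suppose that $\boldsymbol\Sigma_1\succ\mathbf 0$. If $q\le0$, then

$$\min\{f(\mathbf z),f(-\mathbf z)\}=-\max\{|f(\mathbf z)|,|f(-\mathbf z)|\},$$

so a maximizer of $f^2$ minimizes $f$ after a possible change of sign. If $q>0$, this can fail, as shown in Section V. One should then minimize the convex numerator of (1) over $\mathbf w^T\boldsymbol\Sigma_1\mathbf w\le1$, which is [1, eq. (22)] and needs no relaxation.

Both (3) and (4) attain their optima when $\boldsymbol\Sigma_1\succ\mathbf 0$. Their feasible sets are closed and contain the matrices $\mathbf x\mathbf x^T$ above, so only boundedness needs checking. Write a feasible matrix as $\sum_i\mathbf x_i\mathbf x_i^T$ with $\mathbf x_i=[\mathbf z_i^T\ \alpha_i]^T$. The second constraint bounds $\sum_i\|\mathbf z_i\|^2$. The first reads $\sum_i(\alpha_i\pm\mathbf d^T\mathbf z_i)^2=q^2\sum_i\mathbf z_i^T\boldsymbol\Sigma_0\mathbf z_i$, and hence bounds $\sum_i\alpha_i^2$.

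## IV. Rank-One Solution

We treat both programs at once by considering

$$\min_{\mathbf X\succeq\mathbf 0}\ \mathrm{tr}(\mathbf C\mathbf X)\quad\text{s.t.}\quad \mathrm{tr}(\mathbf G\mathbf X)=0,\quad \mathrm{tr}(\mathbf H\mathbf X)=1\tag{5}$$

for arbitrary $\mathbf C,\mathbf G,\mathbf H\in\mathbf S^n$ with $\mathbf H\succeq\mathbf 0$. Problem (3) is the case $(\mathbf C,\mathbf G)=(\mathbf F,\mathbf G_1)$, and (4) is the case $(-\mathbf F,\mathbf G_2)$.

*Lemma 1:* For every feasible solution $\bar{\mathbf X}$ of (5), there is a vector $\mathbf x$ such that

$$\mathbf x\mathbf x^T\preceq\bar{\mathbf X},\qquad \mathbf x^T\mathbf G\mathbf x=0,\qquad \mathbf x^T\mathbf H\mathbf x>0.\tag{6}$$

*Proof:* The vector lies on a segment joining two columns of a factor of $\bar{\mathbf X}$; see Appendix A. ■

*Theorem 1:* If (5) has an optimal solution, then it has an optimal solution of rank one.

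*Proof:* See Appendix A. ■

The proofs in [1] also start from an optimal matrix, and Section V shows that this hypothesis is needed. The next theorem identifies the rank-one solution.

*Theorem 2:* Let $\bar{\mathbf X}$ be optimal for (5), let $\mathbf x$ be any vector satisfying (6), and put $h=\mathbf x^T\mathbf H\mathbf x$. Then $\mathbf x\mathbf x^T/h$ is optimal for (5).

*Proof:* One compares $\bar{\mathbf X}$ with the feasible matrix $(1+h)\bar{\mathbf X}-\mathbf x\mathbf x^T$; see Appendix A. ■

Theorem 2 contains [1, Th. 2]. That result takes a decomposition $\bar{\mathbf X}=\sum_l\mathbf x_l\mathbf x_l^T$ with $\mathbf x_l^T\mathbf G\mathbf x_l=0$ for all $l$, and normalizes any term with $\mathbf x_l^T\mathbf H\mathbf x_l>0$. Every such term satisfies (6).

For comparison, rank reduction [4]–[6] writes $\bar{\mathbf X}=\mathbf V\mathbf V^T$ and counts dimensions to find a direction $\mathbf V\boldsymbol\Delta\mathbf V^T$ that preserves both constraints. It uses optimality to show that the objective is constant in that direction, moves until an eigenvalue vanishes, and repeats. Our proof keeps the factorization and one use of optimality. A single sign change replaces the dimension count, the eigenvalue step, and the repetition, and Theorem 2 requires no further work. The saving is specific to (5), whereas rank reduction also gives rank bounds for more general constraints.

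The structure in (2) allows us to dispense even with the factorization, as follows.

---

**Algorithm 1: Closed-Form Rank-One Recovery**

**Input:** An optimal $\bar{\mathbf X}$ for (3) with $\mathbf a=\mathbf a_1$, or for (4) with $\mathbf a=\mathbf a_2$.

**Step 1:** Compute $\mathbf y=\bar{\mathbf X}\mathbf a$, $s=\mathbf a^T\mathbf y$, and $\mathbf R=\bar{\mathbf X}-\mathbf y\mathbf y^T/s$.

**Step 2:** If $\mathbf R=\mathbf 0$, set $\mathbf x=\mathbf y$. Otherwise take any nonzero column $\mathbf v$ of $\mathbf R$ and set $\mathbf x=\mathbf y+t\mathbf v$, where $t$ is either root of

$$(\mathbf y+t\mathbf v)^T\mathbf B(\mathbf y+t\mathbf v)=s^2.\tag{7}$$

**Output:** $\hat{\mathbf x}=\mathbf x/\sqrt{\mathbf x^T\mathbf H\mathbf x}$.

---

*Corollary 1:* Suppose that $\boldsymbol\Sigma_0\succ\mathbf 0$, $\boldsymbol\Sigma_1\succ\mathbf 0$, and $\varepsilon\ne1/2$. Then Algorithm 1 is well defined, and $\hat{\mathbf x}\hat{\mathbf x}^T$ is optimal. Given $\bar{\mathbf X}$, the algorithm uses $O(N^2)$ arithmetic operations and two square roots.

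*Proof:* See Appendix B. ■

## V. Numerical Results

We give three examples that can be checked by hand. Each has $N=2$ and $q=1$, so that $\varepsilon\approx0.159$.

The first illustrates Algorithm 1. Let $\mathbf d=[1\ 0]^T$, $\boldsymbol\Sigma_0=\mathrm{diag}(3,1)$, and $\boldsymbol\Sigma_1=\mathbf I$. The rank-two matrix

$$\bar{\mathbf X}=\frac12\begin{bmatrix}1&0&1\\0&1&0\\1&0&1\end{bmatrix}$$

is feasible for (3) with value $1/2$. It is optimal because $2\mathbf F-\mathbf H-\mathbf G_1=[1,0,-1]^T[1,0,-1]\succeq\mathbf 0$. The algorithm finds $\mathbf y=[1,0,1]^T$, $s=2$, $\mathbf v=[0,1/2,0]^T$, and $t=\pm2$. It returns $\hat{\mathbf x}=[1,\pm1,1]^T/\sqrt2$, which also has value $1/2$.

The second shows that attainment must be assumed when $\boldsymbol\Sigma_1$ is singular. Let $\mathbf d=[0\ 1]^T$, $\boldsymbol\Sigma_0=\mathbf I$, and $\boldsymbol\Sigma_1=\mathrm{diag}(1,0)$. The constraints of (3) become $X_{11}=1$ and $2X_{23}+X_{33}=1$, so the identity matrix is strictly feasible. For each $\alpha\neq0$, the vector $[1,(1-\alpha^2)/(2\alpha),\alpha]^T$ gives a feasible matrix of value $\alpha^2$. The infimum is thus zero. It is not attained, since $X_{33}=0$ forces $X_{23}=0$.

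The third explains the qualification in Section III-B. Let $\mathbf d=[2\ 0]^T$, $\boldsymbol\Sigma_0=\mathrm{diag}(1,16)$, and $\boldsymbol\Sigma_1=\mathbf I$. Among unit vectors, $f$ attains its minimum $-1$ only at $[1\ 0]^T$. Rank-one feasible points of (4) with $\mathbf z=\pm[1\ 0]^T$ have value at most $9$, while $\mathbf x=[0,1,4]^T$ is feasible with value $16$. Hence no rank-one optimum of (4) gives the best weights here. The discrepancy comes from squaring the constraint on $\alpha$, before any relaxation is made.

## VI. Conclusion

Whenever the linear fusion SDPs of [1] attain their optima, the existence and the construction of rank-one solutions follow from one sign change and one subtraction. For nonsingular covariance matrices and $\varepsilon\ne1/2$, the same principle recovers a rank-one solution from any optimal matrix through a single quadratic equation.

## Appendix A
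## Proofs of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1:* Write $\bar{\mathbf X}=\sum_i\mathbf v_i\mathbf v_i^T$ in any way. Since $\sum_i\mathbf v_i^T\mathbf H\mathbf v_i=1$, we may assume that $\mathbf v_1^T\mathbf H\mathbf v_1>0$. If $\mathbf v_1^T\mathbf G\mathbf v_1=0$, take $\mathbf x=\mathbf v_1$.

Otherwise, since $\sum_i\mathbf v_i^T\mathbf G\mathbf v_i=0$, some other term, say $\mathbf v_2^T\mathbf G\mathbf v_2$, has the opposite sign. Replace $\mathbf v_2$ by $-\mathbf v_2$ if necessary, so that $\mathbf v_1^T\mathbf H\mathbf v_2\ge0$. By continuity, $\mathbf x^T\mathbf G\mathbf x=0$ for some $\mathbf x=(1-t)\mathbf v_1+t\mathbf v_2$ with $0<t<1$. Then $\mathbf x^T\mathbf H\mathbf x\ge(1-t)^2\mathbf v_1^T\mathbf H\mathbf v_1>0$. Also $\mathbf x\mathbf x^T\preceq\bar{\mathbf X}$, because for every $\mathbf b$,

$$(\mathbf b^T\mathbf x)^2\le\max_{i=1,2}(\mathbf b^T\mathbf v_i)^2\le\mathbf b^T\bar{\mathbf X}\mathbf b.\qquad\blacksquare$$

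*Proof of Theorems 1 and 2:* Let $\bar{\mathbf X}$ be optimal with value $p$, let $\mathbf x$ satisfy (6), and put $h=\mathbf x^T\mathbf H\mathbf x$. By (6), the matrix

$$\mathbf Y=(1+h)\bar{\mathbf X}-\mathbf x\mathbf x^T$$

satisfies $\mathbf Y\succeq\mathbf 0$, $\mathrm{tr}(\mathbf G\mathbf Y)=0$, and $\mathrm{tr}(\mathbf H\mathbf Y)=1$. Hence

$$p\le\mathrm{tr}(\mathbf C\mathbf Y)=(1+h)p-\mathbf x^T\mathbf C\mathbf x,$$

that is, $\mathbf x^T\mathbf C\mathbf x/h\le p$. The feasible rank-one matrix $\mathbf x\mathbf x^T/h$ is therefore optimal, which is Theorem 2. Lemma 1 supplies such an $\mathbf x$, which gives Theorem 1. ■

## Appendix B
## Proof of Corollary 1

*Proof:* The Cauchy–Schwarz inequality for the form defined by $\bar{\mathbf X}$ gives, for every $\mathbf b$,

$$(\bar{\mathbf X}\mathbf b)(\bar{\mathbf X}\mathbf b)^T\preceq(\mathbf b^T\bar{\mathbf X}\mathbf b)\,\bar{\mathbf X}.\tag{8}$$

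Let $\mathbf G=\mathbf a\mathbf a^T-\mathbf B$. The constraint $\mathrm{tr}(\mathbf G\bar{\mathbf X})=0$ says that $s=\mathrm{tr}(\mathbf B\bar{\mathbf X})$. This number is positive, because $q^2\boldsymbol\Sigma_0\succ\mathbf 0$ and the leading $N\times N$ block of $\bar{\mathbf X}$ is nonzero. Taking $\mathbf b=\mathbf a$ in (8) gives $\mathbf R\succeq\mathbf 0$, and so

$$\mathbf y^T\mathbf B\mathbf y=s^2-s\,\mathrm{tr}(\mathbf B\mathbf R)\le s^2,\tag{9}$$

with equality if $\mathbf R=\mathbf 0$.

If $\mathbf R\ne\mathbf 0$, then $\mathbf R\mathbf a=\mathbf 0$ implies $\mathbf a^T\mathbf v=0$. Since $\mathbf v\neq\mathbf 0$ and the last entry of $\mathbf a$ is $1$, the first $N$ entries of $\mathbf v$ are not all zero. Thus $\mathbf v^T\mathbf B\mathbf v>0$, and (9) shows that (7) has real roots.

In both cases, $\mathbf a^T\mathbf x=s$ and $\mathbf x^T\mathbf B\mathbf x=s^2>0$. It follows that $\mathbf x^T\mathbf G\mathbf x=0$ and that the first $N$ entries of $\mathbf x$ are not all zero, so $\mathbf x^T\mathbf H\mathbf x>0$. Finally, $\mathbf x$ is a nonzero vector in the range of $\bar{\mathbf X}$. By (8), a positive multiple of $\mathbf x$ satisfies (6), and Theorem 2 applies.

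The algorithm consists of one rank-one update, a search for a nonzero column, a fixed number of matrix–vector and inner products, one quadratic equation, and one normalization. This gives the operation count. ■
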